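# Gaussian Approximation of $\ell_p$-Statistics: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian approximation theorem of Giessing and Fan (2020) for $\ell_p$-norms of high-dimensional sums cannot be proved at full strength, because each of its four parts is false. We give a counterexample and derive a corrected theorem from one replacement lemma. The stated rates are recovered for $p\le 3/2$, for $p\le2$ when the summands have a common covariance matrix, and for $p=\infty$. For every finite $p$, the rank-dependent bounds hold with a larger power of the rank. For light-tailed data and fixed $p$, the stated growth condition on the dimension is sufficient if and only if $p\le3$.

**Keywords:** Berry–Esseen bound; Lindeberg method; anti-concentration; high-dimensional inference.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent centered random vectors in $\mathbb R^d$, $d\ge2$. Suppose that $S=n^{-1/2}\sum_iX_i$ has covariance matrix $\Sigma$ of rank $r$, and let $Z\sim N(0,\Sigma)$. We study
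$$\rho_p=\sup_{t}\big|\mathrm P(\|S\|_p\le t)-\mathrm P(\|Z\|_p\le t)\big|,\qquad p\in[1,\infty].$$

For i.i.d. data in fixed dimension, $\rho_p\to0$ by the central limit theorem. In growing dimension, sharp bounds are available for $p=2$ (Naumov et al., 2026) and $p=\infty$ (Chernozhukov et al., 2026). Giessing and Fan (2020), henceforth GF, treat all exponents. Their main result is Theorem 1, with Theorem 5 as its abstract form. For fixed $p$ and light tails it asserts the rate $r^{1/(2p)}n^{-1/6}$ up to logarithms, which allows $d\gg n$ when $p>3$.

Our first result is that **this theorem is false as stated**, even for i.i.d. isotropic sub-Gaussian data. We therefore prove a corrected version. Section 3 lists the cases of the original statement that we neither prove nor refute.

The proof compares the sums by a Taylor expansion in one real variable. The remainder is bounded with a weight that decays away from the threshold, so large summands need no separate treatment. This replaces the double interpolation, truncation and association inequality in GF. A single derivative formula replaces their rounding to even exponents and their tables of partial derivatives.

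The framework is Lindeberg's method. Bounding the Kolmogorov distance in terms of itself is classical (Paulauskas, 1976; Bolthausen, 1984), and is used by Chernozhukov et al. (2017a) and GF. Randomized replacement comes from Deng and Zhang (2020) and Chernozhukov et al. (2022). The smooth maximum is used as in Chernozhukov et al. (2013). No result of GF is used.

*Organization.* Section 2 states the main results and Section 3 concludes. Appendix A contains the abstract Berry–Esseen bound and the lemmas. All proofs are in Appendix B.

*Notation.* The relation $\lesssim$ hides an absolute constant and $\lesssim_p$ a constant depending on $p$. We write $\ell=\log(2d)$, $p'$ for the conjugate exponent, $d_K$ for the Kolmogorov distance, and $Q(Y,\delta)=\sup_t\mathrm P(t\le Y\le t+\delta)$. Put $\xi_i=X_i/\sqrt n$. Let $\zeta_i\sim N(0,\mathrm{Cov}\,\xi_i)$ be independent of each other and of the data, and take $Z=\sum_i\zeta_i$.

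## 2 Theoretical analysis

### 2.1 Assumptions

We keep the three tail conditions of GF. Each is required for all $i$ and all $a\in\mathbb R^d$.

**Assumption 1 (Sub-Gaussian).** $\|a'X_i\|_{\psi_2}\lesssim\|a'X_i\|_{L^2}$.

**Assumption 2 (Sub-exponential).** $\|a'X_i\|_{\psi_1}\lesssim\|a'X_i\|_{L^2}$.

**Assumption 3 (Finite moments).** $\|a'X_i\|_{L^s}\le K_s\|a'X_i\|_{L^2}$, where $s\ge3$.

We let $K_s\in[1,\infty]$ be the smallest such constant. Assumption 1 implies Assumption 2, and they give $K_s\lesssim\sqrt s$ and $K_s\lesssim s$, respectively.

Write $\sigma_{ik}^2=\mathrm EX_{ik}^2$, $\sigma_k^2=\Sigma_{kk}>0$ and $\sigma=(\sigma_k)_{k\le d}$. Define
$$\kappa=\max_{i,k}\frac{\sigma_{ik}}{\sigma_k},\qquad \kappa_n=\max_k\frac{\max_i\sigma_{ik}}{\min_i\sigma_{ik}},\qquad \bar\kappa=\frac{\max_{i,k}\sigma_{ik}}{\min_{i,k}\sigma_{ik}} .$$
Then $1\le\kappa\le\kappa_n\le\bar\kappa$.

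### 2.2 Failure of the stated bounds

Theorem 1 of GF makes the following four claims.

- **(G1)** Under Assumption 1, $\rho_p\lesssim p^{3/2}(\log d)^{1/2}\,\bar\kappa\, r^{1/(2p)}n^{-1/6}$ for $p<\infty$.
- **(G2)** Under Assumption 2, $\rho_p\lesssim p^{3/2}(\log d)\,\bar\kappa\, r^{1/(2p)}n^{-1/6}$ for $p<\infty$.
- **(G3)** Under Assumption 1 or 2, $\rho_p\lesssim(\kappa_n^2\log^7d/n)^{1/6}$ for $p\in[\log d,\infty]$.
- **(G4)** Under Assumption 3 with $s\ge4$, $\rho_p\lesssim p^{3/2}(K_s\vee\sqrt s)\,d^{2/(3s)}\,\bar\kappa\, r^{1/(2p)}n^{-1/6}$ for $p\le s$.

**Theorem 1 (Counterexample).** *Let $X_i=\sqrt2B_iG_i$, where $B_i\sim\mathrm{Bernoulli}(1/2)$ and $G_i\sim N(0,I_d)$ are all independent. Then Assumption 1 holds, $\Sigma=I_d$ and $\bar\kappa=1$. If $p=p_n$ and $d=d_n$ satisfy $2^pn/d\to0$, then*
$$\liminf_{n\to\infty}\rho_p\ge1/2 .$$
*Consequently:*

1. *(G1) and (G2) fail for every fixed $p>3$.*
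2. *(G3) fails for $p=c\log d$ whenever $1\le c<1/\log2$.*
3. *(G4) fails whenever $3/p+4/s<1$, for example when $p=s=8$.*

**Remark 1.** The example also refutes Theorem 5 of GF, from which they deduce (G1), and their bootstrap Theorem 2 with $\widehat\Sigma_n=\Sigma$. Their argument relies on their Theorem 7, which bounds the density of $\|Z\|_p$ by a multiple of $(pr^{1/p})^{1/2}/\|\sigma\|_p$. For $p=2$ and $\Sigma=I_d$ this tends to zero, although $\|Z\|_2-\sqrt d$ converges in law to $N(0,1/2)$.

Gaussian scale mixtures are a known obstruction for Euclidean balls. See Fang and Koike (2024, Proposition 3.1) and Naumov et al. (2026, Proposition 3.2), whose family includes this mixture. The strong concentration of $\|Z\|_p$ at logarithmic exponents is also known (Paouris et al., 2017). The later paper of Giessing and Fan (2023) works under different conditions, stated in terms of $\mathrm{Var}\|Z\|_p$.

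### 2.3 Gaussian approximation

**Theorem 2 (Corrected Gaussian approximation).**

*(i) For all $p\in[1,\infty)$, with $q=p\vee3$,*
$$\rho_p\lesssim(p\wedge\ell)^{2/3}(K_q\vee\sqrt q)\,\bar\kappa\,r^{1/2}n^{-1/6}.$$

*(ii) If $p\in[1,3/2]$, or if $p\in[1,2]$ and the $X_i$ have a common covariance matrix, then*
$$\rho_p\lesssim K_4\,\kappa\,r^{1/(2p)}n^{-1/6}.$$

*(iii) Under Assumption 1 or 2,*
$$\rho_\infty\lesssim(\kappa^2\log^7d/n)^{1/6}.$$

Case (i) gives (G1), (G2) and (G4) over their whole ranges of $p$, with $r^{1/2}$ in place of $r^{1/(2p)}$. In its range, case (ii) gives them as stated and removes the factors involving $d$. Case (iii) gives (G3) as stated for $p=\infty$. In particular, for i.i.d. data the stated bounds hold at $p=1,2,\infty$.

Case (iii) is essentially the bound of Chernozhukov et al. (2017a), with $\log d$ for $\log(dn)$. The specialized results for $p=2$ and $p=\infty$ cited in the introduction have better rates in $n$ and much longer proofs.

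### 2.4 Admissible growth of the dimension

The next result shows that the threshold $p=3$ in Theorem 1 is exact. It is not needed for Theorem 2.

**Theorem 3 (Growth of the rank).** *Under Assumption 2, for $p\in(3/2,\infty)$,*
$$\rho_p\lesssim_p\Big(r\,(\kappa^6/n)^{(p\wedge3)/3}\Big)^{1/(8(p\vee2))}.$$

By Theorems 2(ii) and 3, for every fixed $p\le3$ we have $\rho_p\to0$ whenever the bound in (G1) or (G2) tends to zero. For fixed $p\ge3$ and bounded $\kappa$, the approximation holds if $r/n\to0$. By Theorem 1 it can fail if $r/n\to\infty$.

## 3 Conclusion

For no fixed $p<\infty$ do the assumptions of GF guarantee Gaussian approximation when $r\gg n$. Their abstract bound does hold once the true concentration function of $\|Z\|_p$ is inserted (Theorem 4 below).

We leave the following cases of the stated rates undecided:

- (G1), (G2) and (G4) for $2<p\le3$, and for $3/2<p\le2$ with unequal covariances;
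- (G4) for $p>3$ with $3/p+4/s\ge1$;
- (G3) for finite $p\ge(1-o(1))\log_2d$.

## Appendix A. Additional results and technical lemmas

### A.1 Abstract Berry–Esseen bound

**Theorem 4.** *Let $p\in[1,\infty]$, $q=p\vee3$ and $N(u)=d^{1/p-1/q}\|u\|_q$. Then*
$$\rho_p\lesssim Q(\|Z\|_p,\delta),\qquad\text{where}\quad\delta^3=(p\wedge\ell)^2\sum_i\mathrm E\big[N(\xi_i)^3+N(\zeta_i)^3\big].$$

**Remark 2.** Each bound in Theorem 5 of GF is a truncated third moment plus a width multiplied by their density bound. Since $N(u)\le d^{1/p-1/(3\tau p)}\|u\|_{\tau p}$ for all $\tau\in[1,\infty]$, our $\delta$ is at most a constant times their width. So their theorem becomes true when the actual supremum of the density is substituted, and its truncated moment can then be dropped.

Theorems 2–4 all follow from one lemma. For $f\in C^2(\mathbb R^d)$, $\delta>0$ and $x,u\in\mathbb R^d$, define
$$R_1=\frac{Df(x)[u]}\delta,\qquad R_2=\frac{f(x+u)-f(x)}\delta-R_1,\qquad R_3=R_2-\frac{D^2f(x)[u,u]}{2\delta},$$
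$$e(x,u)=|R_1|^3+|R_1R_2|+R_2^2+|R_3|,\qquad e_i(x)=\mathrm Ee(x,\xi_i)+\mathrm Ee(x,\zeta_i).$$
For $\theta\in[0,1]$ let $W_\theta=\sum_iV_i$, where independent coins set $V_i=\xi_i$ with probability $\theta$ and $V_i=\zeta_i$ otherwise.

**Lemma 1 (Replacement).** *Let $T$ and $H\ge0$ be Borel functions on $\mathbb R^d$, $B$ a Borel set, and $L\ge1$. Suppose that for all $x$:*

*(a) $|f(x)-T(x)|\le L\delta$, and $|f(x+u)-f(x)|\le L\delta$ for $u\in B$;*

*(b) $\mathrm P(\xi_i\in B)\ge1/2$ and $\mathrm P(\zeta_i\in B)\ge1/2$ for all $i$;*

*(c) $\sum_ie_i(x-u_i)\le L+H(x)$ for all $u_1,\dots,u_n\in B$.*

*Then*
$$d_K(T(S),T(Z))\lesssim L\,Q(T(Z),\delta)+\sup_\theta\mathrm EH(W_\theta).$$

A bounded $H$ can be moved into $L$, and only Theorem 3 needs $H\ne0$. We will use the following consequence of Taylor's theorem. For $m\ge1$,
$$\sup_{s\in[0,1]}\Big|\frac{d^j}{ds^j}f(x+su)\Big|\lesssim\Big(\frac m\delta\Big)^{j-1}\nu^j\quad(j=1,2,3)\quad\Longrightarrow\quad e(x,u)\lesssim\frac{m^2\nu^3}{\delta^3}.\tag{1}$$
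Indeed, $|R_1|\lesssim\nu/\delta$, $|R_2|\lesssim(\nu/\delta)\wedge(m\nu^2/\delta^2)$ and $|R_3|\lesssim m^2\nu^3/\delta^3$.

### A.2 Anti-concentration inequalities

For $p<\infty$ we may rescale so that $\|\sigma\|_p=1$. The weights $w_k=\sigma_k^p$ then sum to one. Choose unit vectors $a_k\in\mathbb R^r$ with $a_k'a_l=\Sigma_{kl}/(\sigma_k\sigma_l)$, and put
$$b^2=\max_{\|a\|_{p'}\le1}a'\Sigma a,\qquad v^2=\sum_{k,l}w_kw_l(a_k'a_l)^2 .$$
Hölder's inequality gives $b\le1$. Also $r^{-1/2}\le v\le1$, because $v$ is the Frobenius norm of the positive semidefinite matrix $\sum_kw_ka_ka_k'$, whose trace is one.

**Lemma 2.** *Let $p<\infty$ and $\|\sigma\|_p=1$. Let $D_p$ be the essential supremum of the density of $\|Z\|_p$.*

*(i) $\mathrm P(\|Z\|_p\le t)\lesssim t$ for $t>0$, and $D_p\lesssim\sqrt r$.*

*(ii) If $1<p\le2$, then $bD_p\lesssim r^{1/4}(p-1)^{-1/2}$.*

*(iii) If $p>1$, then for all $t$ and $\delta>0$,*
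$$\mathrm P\big(\big|\|Z\|_p^p-t\big|\le\delta\big)\lesssim_p\Big(\frac{\delta}{v+|t-\mathrm E\|Z\|_p^p|}\Big)^{1/(p\vee2)}.$$

Case (ii) is analogous to the $r^{1/4}$ bound on Gaussian surface area of Ball (1993). Case (iii) is an inequality of Carbery–Wright type and is used only for Theorem 3.

### A.3 Smoothing inequalities

**Lemma 3 (Derivatives).** *Let $p<\infty$, $\beta\ge0$, $\eta_k>0$ and $0\le c\le p\min_k\eta_k$. Define*
$$z_k=c+(x_k^4+\eta_k^4)^{1/4},\qquad f(x)=\Big(\beta^p+\sum_kz_k^p\Big)^{1/p}.$$
*Then $f$ is smooth and $1$-Lipschitz for $\|\cdot\|_p$, and for $j=1,2,3$,*
$$|D^jf(x)[u,\dots,u]|\lesssim p^{j-1}f^{1-p}\sum_kz_k^{p-j}|u_k|^j.\tag{2}$$
*If $j\le p$, the right side is at most $(p/f)^{j-1}\|u\|_p^j$.*

**Lemma 4 (Smoothing adapted to the variances).** *Let $p<\infty$, $\|\sigma\|_p=1$ and $\varepsilon=K_{p\vee4}\,\kappa\, n^{-1/6}$. Let $\varepsilon\le\beta\le1$, with $\beta=1$ if $p>2$. Take $c=0$ and $\eta_k=\varepsilon\sigma_k$ in Lemma 3, and let*
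$$T(x)=(\beta^p+\|x\|_p^p)^{1/p},\qquad\delta\ge\delta_0:=\beta^{1-p}\varepsilon^{p\wedge3}.$$
*Then Lemma 1 applies with $L\lesssim_p1$ and*
$$H(x)\lesssim_p(\varepsilon/\delta)^3\,\nabla f(x)'\Sigma\nabla f(x).$$
*If $p\le2$, the constants are absolute. If in addition the $X_i$ have a common covariance matrix, one can take $H\lesssim(\varepsilon b/\delta)^3$.*

### A.4 Auxiliary results

Besides textbook inequalities we use four published results. The last two are needed only for Theorem 3 and Lemma 2(iii).

**(F1) Nazarov's inequality** (Chernozhukov et al., 2017b). If $Y\in\mathbb R^m$ is centered Gaussian with unit variances and $y\in\mathbb R^m$, then $Q(\max_j(Y_j-y_j),\delta)\le\delta(\sqrt{2\log m}+2)$.

**(F2) Uniform convexity** (Ball et al., 1994). For $1\le p\le2$,
$$\|x+y\|_p^2+\|x-y\|_p^2\ge2\|x\|_p^2+2(p-1)\|y\|_p^2 .$$

**(F3) Non-uniform Berry–Esseen bound** (Bikelis, 1966). If $Y=\sum_iY_i$ is a sum of independent centered real variables with $\mathrm EY^2=1$, then $|\mathrm P(Y\le y)-\Phi(y)|\lesssim(1+|y|)^{-3}\sum_i\mathrm E|Y_i|^3$.

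**(F4) Dilation inequality** (Nazarov et al., 2002; in this form, Fradelizi, 2009, Theorem 2). Let $F$ be a Borel function and $C,m\ge1$. Suppose that $\sup_J|F|\le C\lambda^m\sup_E|F|$ for every $\lambda>1$, every segment $J$ and every Borel $E\subset J$ with $|J|<\lambda|E|$. Then for every log-concave probability measure $\mu$, $\delta>0$ and $\lambda>1$,
$$\mu(|F|>C\lambda^m\delta)\le\mu(|F|>\delta)^\lambda .$$

## Appendix B. Proofs

### B.1 Proofs for Section 2

**Proof of Theorem 1.** We have $\mathrm{Cov}\,X_i=I_d$, and Assumption 1 follows from $|a'X_i|\le\sqrt2|a'G_i|$. Conditioning on the $B_i$ shows that $S$ has the law of $\sqrt V Z$, where $V=2n^{-1}\sum_iB_i$ is independent of $Z$. Moreover $\sqrt n(\sqrt V-1)\Rightarrow N(0,1/4)$.

Put $m^p=d\,\mathrm E|Z_1|^p$. By the inequality $|x^{1/p}-1|\le|x-1|$ and Stirling's formula,
$$n\,\mathrm E\Big(\frac{\|Z\|_p}m-1\Big)^2\le\frac nd\,\frac{\mathrm E|Z_1|^{2p}}{(\mathrm E|Z_1|^p)^2}\lesssim\frac{2^pn}d\to0 .$$
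Hence for fixed $a>0$ and $t=m(1+a/\sqrt n)$,
$$\mathrm P(\|Z\|_p\le t)\to1,\qquad\mathrm P(\|S\|_p\le t)\to\Phi(2a).$$
Letting $a\downarrow0$ gives the lower bound.

Now take $d=\lceil n^\alpha\rceil$. For (G1) and (G2) choose $1<\alpha<p/3$. For (G3) choose $\alpha>1/(1-c\log2)$. For (G4) choose $1<\alpha<(3/p+4/s)^{-1}$. In each case $2^pn/d\to0$ and the claimed bound tends to zero. ∎

**Proof of Theorem 2.**

**Case (i).** We have $(\mathrm EN(\xi_i)^q)^{1/q}\le n^{-1/2}d^{1/p}K_q\max_{i,k}\sigma_{ik}$, and the same holds for $\zeta_i$ with $\sqrt q$ in place of $K_q$. Also $\|\sigma\|_p\ge d^{1/p}\min_{i,k}\sigma_{ik}$. Theorem 4 and Lemma 2(i) give $\rho_p\lesssim\sqrt r\,\delta/\|\sigma\|_p$, and the claim follows.

**Case (ii).** Rescale so that $\|\sigma\|_p=1$. Put $\varepsilon=K_4\kappa n^{-1/6}$ and $\beta=\varepsilon r^{1/(2p)}$. We must show $\rho_p\lesssim\beta$, so assume $\beta\le1$. In Lemma 4 we then have $\delta_0=\beta/\sqrt r$.

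Set $b_*=b$ if the covariances are equal and $b_*=b^{2/3}$ otherwise, and take $\delta=\delta_0+\varepsilon b_*$. Since $\|\nabla f\|_{p'}\le1$, we have $\nabla f'\Sigma\nabla f\le b^2$, so $H\lesssim1$ in both cases. The function $T$ is strictly increasing in $\|x\|_p$, with slope at least $1/2$ where $\|x\|_p\ge\beta$. Lemmas 1 and 2(i) give
$$\rho_p\lesssim Q(T(Z),\delta)\le\mathrm P(\|Z\|_p\le\beta)+2\delta D_p\lesssim\beta+\varepsilon b_*D_p .$$

It remains to check that $b_*D_p\lesssim r^{1/(2p)}$. If $p-1\le1/\log(er)$, this follows from $D_p\lesssim\sqrt r\lesssim r^{1/(2p)}$. Otherwise Lemma 2 gives
$$bD_p\lesssim r^{1/4}(p-1)^{-1/2},\qquad b^{2/3}D_p=(bD_p)^{2/3}D_p^{1/3}\lesssim r^{1/3}(p-1)^{-1/3}.$$
For $p\ge5/4$ these suffice up to $p=2$ and $p=3/2$, respectively. For $p<5/4$ both are $\lesssim r^{1/3}\log(er)\lesssim r^{2/5}\le r^{1/(2p)}$.

**Case (iii).** Put $\delta^3=\kappa\ell^2/\sqrt n$ and $\lambda=\ell/\delta$. The claim is $\rho_\infty\lesssim\delta\sqrt\ell$, so we may assume that $\delta$ is below a small absolute constant.

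Fix $t$. Let $y_j(x)$, $j\le2d$, list the forms $\pm x_k/\sigma_k$, and let $t_j=t/\sigma_k$ for the corresponding $k$. Define
$$T(x)=\max_j\,(y_j(x)-t_j),\qquad f(x)=\lambda^{-1}\log\sum_je^{\lambda(y_j(x)-t_j)}.$$
Then $0\le f-T\le\delta$, and $T(x)\le0$ exactly when $\|x\|_\infty\le t$.

Put $\Lambda(u)=\lambda\max_j|y_j(u)|$ and $B=\{\Lambda\le1\}$. Condition (a) holds with $L=1$. For $u=\xi_i$ or $\zeta_i$, the maximal inequality for Orlicz norms gives
$$\|\Lambda(u)\|_{\psi_1}\lesssim\lambda\ell\kappa/\sqrt n=\delta^2.$$
So (b) holds and $\mathrm Ee^{4\Lambda(u)}\le2$.

Let $\pi_j(x)$ be the probability weights proportional to $e^{\lambda(y_j(x)-t_j)}$. They satisfy $\pi_j(x+su)\le e^{2\Lambda(u)}\pi_j(x)$ for $|s|\le1$. The $k$th derivative of $s\mapsto f(x+su)$ is $\lambda^{k-1}$ times the $k$th cumulant of $j\mapsto y_j(u)$ under $\pi(x+su)$. Thus (1) applies with $m=\ell$ and
$$\nu^3=e^{2\Lambda(u)}\sum_j\pi_j(x)|y_j(u)|^3 .$$
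By Cauchy–Schwarz, for $u=\xi_i$ or $\zeta_i$,
$$\mathrm E\big[e^{2\Lambda(u)}|y_j(u)|^3\big]\lesssim(\mathrm Ey_j(\xi_i)^2)^{3/2}\le\kappa n^{-1/2}\,\mathrm Ey_j(\xi_i)^2 .$$
Since $\sum_i\mathrm Ey_j(\xi_i)^2=1$ and $\pi_j(x-u_i)\le e^2\pi_j(x)$ for $u_i\in B$,
$$\sum_ie_i(x-u_i)\lesssim\ell^2\delta^{-3}\kappa n^{-1/2}=1 .$$
Lemma 1 and (F1) finish the proof. ∎

**Proof of Theorem 3.** Constants in this proof may depend on $p$. Rescale so that $\|\sigma\|_p=1$, and use Lemma 4 with $\beta=1$. Put $\gamma=\sqrt r\,\delta_0$. The claim is $\rho_p\lesssim\gamma^{1/(4(p\vee2))}$, so assume $\gamma\le1$. Then $\varepsilon^3\le\delta_0\le\gamma v$.

Let $\varphi(y)=(y^4+\varepsilon^4)^{p/4}$ and $G(x)=\sum_kw_k\varphi'(x_k/\sigma_k)a_k$. Since $f\ge1$, we have $\nabla f'\Sigma\nabla f\le\|G\|_2^2$. We first show that $\mathrm E\|G(W)\|_2^2\lesssim v^2$ for every $W=W_\theta$.

**Step 1. The mean.** Each $Y_k=W_k/\sigma_k$ is a sum of independent centered variables, with variance one and Lyapunov ratio $\lesssim\varepsilon^3$. By Rosenthal's inequality its moments of each fixed order are bounded. By homogeneity, $|\varphi^{(j)}(y)|\lesssim(y^4+\varepsilon^4)^{(p-j)/4}$ for $j\le4$. We claim that
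$$|\mathrm E\varphi'(Y_k)|\lesssim\varepsilon^3,\qquad\mathrm E\varphi''(Y_k)^2\lesssim1.\tag{3}$$

The odd function $\varphi'$ has Gaussian mean zero. For $p<4$, the first bound follows by integrating (F3) against $|\varphi''(y)|\lesssim1+|y|^{p-2}$. For $p\ge4$, it is the usual one-dimensional Lindeberg bound, since $|\varphi^{(4)}(y)|\lesssim(1+|y|)^{p-4}$.

The second bound is immediate for $p\ge2$. For $3/2<p<2$, the majorant $(y^4+\varepsilon^4)^{(p-2)/2}$ has bounded Gaussian mean because $2p-4>-1$. Its total variation is $2\varepsilon^{2p-4}$, so by (F3) its mean at $Y_k$ differs from the Gaussian mean by $O(\varepsilon^{2p-1})$.

This proves (3). In particular $\|\mathrm EG(W)\|_2\lesssim\varepsilon^3\le v$.

**Step 2. The variance.** Put $U_i=W-V_i$, and let $\tilde V_i$ be a copy of $V_i$ independent of everything else. The Efron–Stein inequality gives
$$\mathrm E\|G(W)-\mathrm EG(W)\|_2^2\le\sum_i\mathrm E\|G(U_i+\tilde V_i)-G(U_i)\|_2^2 .$$
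Expanding both terms around $W$,
$$G(U_i+\tilde V_i)-G(U_i)=\sum_kw_k\varphi''(Y_k)\frac{\tilde V_{ik}}{\sigma_k}a_k+\Delta_i .$$
Since $|\varphi'''(y)|\lesssim\delta_0\varepsilon^{-3}(1+|y|)^p$, the inequalities of Minkowski and Hölder give $(\mathrm E\|\Delta_i\|_2^2)^{1/2}\lesssim\delta_0\varepsilon^{-3}\kappa^2/n$. Thus $\sum_i\mathrm E\|\Delta_i\|_2^2\lesssim\delta_0^2\le v^2$. By (3), the second moments of the main terms sum to
$$\sum_{k,l}w_kw_l(a_k'a_l)^2\,\mathrm E[\varphi''(Y_k)\varphi''(Y_l)]\lesssim v^2 .$$

**Step 3. Choice of $\delta$.** Take $\delta=v\gamma^{1/4}\in[\delta_0,1]$. By Steps 1 and 2,
$$\mathrm EH(W_\theta)\lesssim\varepsilon^3v^2/\delta^3\le\gamma^{1/4}.$$
For $t\ge1$, the event $t\le T(Z)\le t+\delta$ implies $|\|Z\|_p^p-(t^p-1)|\lesssim\delta t^p$. Also $v+|t^p-1-\mathrm E\|Z\|_p^p|\gtrsim vt^p$, because $v\le1$ and $\mathrm E\|Z\|_p^p$ depends only on $p$. As $T\ge1$, Lemma 2(iii) gives $Q(T(Z),\delta)\lesssim(\delta/v)^{1/(p\vee2)}$. Apply Lemma 1. ∎

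### B.2 Proofs for Appendix A

**Proof of Lemma 1.** Replace $\delta$ by $ML\delta$, where $M$ is a large absolute constant. This divides $e$ by at least $ML$ and multiplies $Q:=Q(T(Z),\delta)$ by at most $ML+1$. So we may assume that (a) holds with $L=1$ and that (c) holds with right side $1/M+H(x)$.

Put $\rho^*=\sup_\theta d_K(T(W_\theta),T(Z))$. Every interval of length $\delta$ contains $T(W_\theta)$ with probability at most $Q+2\rho^*$.

**Step 1. A weighted Taylor bound.** Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $\omega(y)=(1+y^2)^{-1}$,
$$\big|g(y+R_1+R_2)-g(y)-g'(y)(R_1+R_2-R_3)-\tfrac12g''(y)R_1^2\big|\lesssim\omega(y)\,e(x,u).\tag{4}$$
For $|y|\le2$, expand $g(y+R_1)$ to second order and use
$$g(y+R_1+R_2)-g(y+R_1)=g'(y)R_2+O(|R_1R_2|+R_2^2).$$
For $|y|>2$, the derivatives vanish. The left side of (4) is then at most $1$, and it is zero unless $|R_1|+|R_2|\ge|y|/2$. In that case $|R_1|^3+R_2^2\gtrsim y^2$.

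**Step 2. Replacement.** Fix $t$, and put $y(x)=(f(x)-t)/\delta$ and $h=g\circ y$. The quantities $R_1$, $R_2-R_3$ and $R_1^2$ are polynomials in $u$ of degree at most two. They therefore have the same expectations at $u=\xi_i$ and $u=\zeta_i$. With $U_i=W_\theta-V_i$, (4) gives
$$\Big|\frac d{d\theta}\mathrm Eh(W_\theta)\Big|=\Big|\sum_i\mathrm E[h(U_i+\xi_i)-h(U_i+\zeta_i)]\Big|\lesssim\sum_i\mathrm E[\omega(y(U_i))\,e_i(U_i)].$$
By (b) and independence, inserting $\mathbf 1\{V_i\in B\}$ in the $i$th term costs at most a factor $2$. On that event $|f(U_i)-T(W_\theta)|\le2\delta$ by (a). So (c) yields
$$\Big|\frac d{d\theta}\mathrm Eh(W_\theta)\Big|\lesssim\mathrm E\Big[\omega\Big(\frac{T(W_\theta)-t}\delta\Big)\Big(\frac1M+H(W_\theta)\Big)\Big]\lesssim\frac{Q+\rho^*}M+\mathrm EH(W_\theta).$$
The last step sums over intervals of length $\delta$ and uses $\sum_{k\in\mathbb Z}\omega(k)<\infty$.

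**Step 3. Absorption.** Integrate in $\theta$ and use $\mathbf 1\{T\le t-\delta\}\le h\le\mathbf 1\{T\le t+2\delta\}$. For an absolute constant $C$,
$$\rho^*\le3Q+\frac CM(Q+\rho^*)+C\sup_\theta\mathrm EH(W_\theta).$$
Take $M\ge2C$ and recall that $W_1=S$. ∎

**Proof of Theorem 4.** Assume $\delta<\infty$, and first let $p<\infty$. Take $T=\|\cdot\|_p\le N$ and $B=\{N\le2\delta\}$. Condition (b) follows from Markov's inequality. It suffices to find a smooth $f$ that is $1$-Lipschitz for $\|\cdot\|_p$, satisfies $|f-T|\lesssim\delta$, and satisfies the hypothesis of (1) with $m=p\wedge\ell$ and $\nu=N(u)$. Then Lemma 1 applies with $L\lesssim1$ and $H=0$. We use Lemma 3 with $\beta=0$.

If $p\le3\ell$, take $c=0$ and $\eta_k=\eta=\delta d^{-1/p}$. Then $0\le f-T\le\delta$ and $f\ge\delta$, which gives the derivative bounds for $j\le p$. For $j>p$ we have $q=3$, and
$$f^{1-p}\sum_kz_k^{p-j}|u_k|^j\le\delta^{1-p}\eta^{p-j}\|u\|_j^j\le\delta^{1-j}N(u)^j .$$

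If $p>3\ell$, take $\eta_k=\eta=\delta/\ell$ and $c=p\eta$, and use $f-c$. Here $p>3$ and $p/f\le\ell/\delta$, so the derivative bounds hold. Pairing $z$ with a nonnegative norming vector of $(|x_k|)_k$, whose $\ell_1$-norm is at least one, gives $f\ge c+T$. The triangle inequality gives
$$f-c-T\le c(d^{1/p}-1)+\eta d^{1/p}\lesssim\eta\ell=\delta .$$

The constants are absolute, so the case $p=\infty$ follows by letting $p\to\infty$ with $n$ and $d$ fixed. ∎

**Proof of Lemma 2.** Write $Z=AG$, where $G\sim N(0,I_r)$ and $A$ has rank $r$. The radius $R=\|G\|_2$ is independent of $G/R$. Its density $\chi_r(y)\propto y^{r-1}e^{-y^2/2}$ is bounded uniformly in $r$. Hence
$$y\chi_r(y)=(\mathrm ER)\,\chi_{r+1}(y)\lesssim\sqrt r,\tag{5}$$
that is, $\log R$ has density $\lesssim\sqrt r$.

**Case (i).** If $\|Z\|_p\le t$, then $\sum_kw_k\mathbf 1\{|Z_k|\le2t\sigma_k\}\ge1/2$. This sum has mean $\lesssim t$, so Markov's inequality gives the first claim.

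Next we show $y\chi_r(y)\lesssim\sqrt r\,\mathrm P(R\le2y)$. For $y\ge\sqrt r$, use (5) and $\mathrm P(R\le2\sqrt r)\ge3/4$. For $y<\sqrt r$, we have $(\log\chi_r)'\ge-2$ on $[y,y+(y\wedge1)]$, so
$$\mathrm P(R\le2y)\gtrsim(y\wedge1)\chi_r(y)\ge y\chi_r(y)/\sqrt r .$$
With $\Theta=\|AG\|_p/R$, the density of $\|Z\|_p$ at $t$ is therefore
$$t^{-1}\mathrm E[(t/\Theta)\chi_r(t/\Theta)]\lesssim t^{-1}\sqrt r\,\mathrm P(\|Z\|_p\le2t)\lesssim\sqrt r .$$

**Case (ii).** By duality there is a unit vector $u\in\mathbb R^r$ with $\|Au\|_p=b$. Write $G=gu+G^\perp$ with $g=u'G$, and condition on $G^\perp$. The convex function $h(s)=\|sAu+AG^\perp\|_p$ attains its minimum $h_0$ at some $s_0$. By (F2), $h(s)^2-(p-1)b^2s^2$ is convex, so
$$h(s)^2\ge h_0^2+(p-1)b^2(s-s_0)^2.$$
At each of the two solutions of $h(s)=t>h_0$,
$$|h'(s)|\ge\frac{t-h_0}{|s-s_0|}\ge b\sqrt{(p-1)(1-h_0/t)/2}.$$
So the density of $\|Z\|_p=h(g)$ at $t$ is at most a constant times
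$$b^{-1}(p-1)^{-1/2}\,\mathrm E\big[(1-h_0/t)^{-1/2};\,h_0<t\big].$$
Now $h_0$ is $R$ times a function of $G/R$. By (5), $\mathrm P(0<1-h_0/t<x)\lesssim\sqrt r\,x$ for $x>0$. The expectation is therefore $\lesssim\int_0^\infty(1\wedge\sqrt r\,y^{-2})\,dy=2r^{1/4}$.

**Case (iii).** Constants here may depend on $p$. We verify the hypothesis of (F4) for $F(x)=\|x\|_p^p-t$ and $m=p\vee2$.

Parametrize $J$ by $[0,1]$ and put $\delta_E=\sup_E|F|$. Along $J$, the function $F$ is convex, $F'$ is absolutely continuous, and $F''(s)=\sum_kc_k|s-s_k|^{p-2}$ with $c_k\ge0$. The set $\{|F|\le\delta_E\}$ consists of at most two intervals, one of which has length at least $1/(2\lambda)$. On the middle third $I$ of that interval, convexity gives $|F'|\lesssim\lambda\delta_E$. Hence $\int_IF''\lesssim\lambda\delta_E$.

For every real $s_k$,
$$\int_0^1|s-s_k|^{p-2}ds\lesssim|I|^{1-m}\int_I|s-s_k|^{p-2}ds .$$
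Indeed, if $s_k\notin[-1,2]$, the integrand is constant up to a bounded factor. Otherwise the left integral is $\lesssim1$ and the right integral is $\gtrsim|I|^{m-1}$. Thus $\int_0^1F''\lesssim\lambda^m\delta_E$, and integrating twice from $I$ gives $\sup_J|F|\lesssim\lambda^m\delta_E$.

Put $\pi=\mathrm P(|F(Z)|\le\delta)$. By (F4), $\mathrm P(|F(Z)|>C\lambda^m\delta)\le e^{-\lambda\pi}$ for $\lambda>1$. Therefore $\|F(Z)\|_{L^2}\lesssim\delta\pi^{-m}$.

On the other hand, the second Wiener chaos component of $F(Z)$ is
$$\tfrac p2\,\mathrm E|G_1|^p\sum_kw_k(Z_k^2/\sigma_k^2-1),$$
and the sum has variance $2v^2$. So $\|F(Z)\|_{L^2}\gtrsim v+|\mathrm EF(Z)|$, and the claim follows. ∎

**Proof of Lemma 3.** The function $y_k=(x_k^4+\eta_k^4)^{1/4}$ is $1$-Lipschitz in $x_k$, which gives the Lipschitz claim. By homogeneity, $|y_k^{(j)}|\lesssim y_k^{1-j}$. Since $z_k\le2py_k$, we get $|z_k^{(j)}|\lesssim(p/z_k)^{j-1}$, and hence $|(z_k^p)^{(j)}|\lesssim p^jz_k^{p-j}$.

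So $F=f^p$ satisfies
$$|D^jF[u,\dots,u]|\lesssim p^jF\mu_j,\qquad \mu_j=\sum_k(z_k/f)^p|u_k/z_k|^j .$$
The weights $(z_k/f)^p$ sum to at most one. Hölder's inequality gives $\mu_1^2\le\mu_2$ and $\mu_1^3\le\mu_1\mu_2\le\mu_3$. In the chain rule for $f=F^{1/p}$, each coefficient is $O(1/p)$. Thus $|D^jf[u,\dots,u]|\lesssim p^{j-1}f\mu_j$, which is (2). The last claim is Hölder's inequality together with $\|z\|_p\le f$. ∎

**Proof of Lemma 4.** Constants may depend on $p$ only when $p>2$. Put $q=p\vee4$, $\alpha=K_q\kappa/\sqrt n$ and
$$|u|_*=\Big(\sum_kw_k|u_k/\sigma_k|^q\Big)^{1/q}\ge\|u\|_p .$$
The $L^q$-norms of $|\xi_i|_*$ and $|\zeta_i|_*$ are $\lesssim\alpha$, and $\alpha\le n\alpha^3=\varepsilon^3\le\delta_0$.

**Step 1. Conditions (a) and (b).** The set $B=\{|u|_*\le C\alpha\}$, with $C$ large, satisfies (b) and the second half of (a). The difference $(y^4+\varepsilon^4)^{p/4}-|y|^p$ is at most $\varepsilon^p$ if $p\le4$, and is $\lesssim\varepsilon^4(1+|y|^{p-1})$ if $p>4$. Hence
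$$0\le f-T\le(f^p-T^p)/T^{p-1}\lesssim\delta_0 .$$

**Step 2. Condition (c).** By Lemma 3, with $f\ge\beta$ and $z_k\ge\varepsilon\sigma_k$,
$$|D^jf[u,\dots,u]|\lesssim M_j|u|_*^j,\qquad M_j=\beta^{1-p}\varepsilon^{-(j-p)_+},\qquad j=2,3 .$$
The conditions on $\beta$ give $M_2^2\le M_3=\delta_0/\varepsilon^3$.

Put $\gamma=\varepsilon^3/\delta\le1$. Below, $\sum\mathrm E$ sums over $i$ and over $u=\xi_i,\zeta_i$, with each $R_j$ evaluated at $(x-u_i,u)$. Taylor's theorem gives
$$\sum\mathrm E|R_3|\lesssim M_3\varepsilon^3/\delta\le1,\qquad\sum\mathrm ER_2^2\lesssim M_2^2\varepsilon^6/\delta^2\le\gamma .$$
Since $\|\nabla f\|_{p'}\le1$, we have $\|R_1\|_{L^2}\le\kappa/(\delta\sqrt n)$. By the definition of $K_3$, it follows that $\mathrm E|R_1|^3\lesssim\gamma\,\mathrm ER_1^2$. Together with $|R_1R_2|\le\gamma R_1^2+R_2^2/\gamma$, this yields
$$\sum_ie_i(x-u_i)\lesssim1+\gamma\sum\mathrm ER_1^2 .$$
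By polarization of the bound on $D^2f$, moving the base point from $x-u_i$ to $x$ changes $R_1$ by $O(M_2\alpha|u|_*/\delta)$. Therefore
$$\sum\mathrm ER_1^2\lesssim\delta^{-2}\,\nabla f(x)'\Sigma\nabla f(x)+\gamma,$$
which proves (c).

**Step 3. Common covariance and $p\le2$.** Use instead $|R_1R_2|\le|R_1|^3+|R_2|^{3/2}$. Now $\|R_1\|_{L^2}\le b/(\delta\sqrt n)$ and $M_2\varepsilon^2=\delta_0$. Hence
$$\sum\mathrm E|R_1|^3\lesssim(\varepsilon b/\delta)^3,\qquad\sum\mathrm E|R_2|^{3/2}\lesssim(M_2\varepsilon^2/\delta)^{3/2}\le1 .$$
This gives the last claim. ∎
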